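# Ditto Revisited: A Short Convergence Proof Through Convex Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ditto trains a personalized model on each device of a federated network by regularizing it toward a global model that is still being learned. Its main theorem says that the personalized models inherit the convergence rate of the global one. We prove this theorem by writing the error after a local step as a convex combination of two terms, one carrying the gradient noise and the other the global error. The proof needs no a priori bound on the iterates, no separate estimate of cross terms, and no lemma on recursive sequences. It keeps the original step size and covers any number of local steps.

## 1 Introduction

Personalized federated learning fits one model per device while drawing on data from the whole network. In Ditto (Li et al., 2021), each device runs stochastic gradient descent (SGD) on its own loss plus a quadratic penalty centered at the current global model. The main theorem of that paper (Theorem 1, stated formally as Theorem 10) says that a mean squared error $g(t)$ for the global model yields an error of at most $Cg(t)$ for every personalized model.

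The difficulty is that the center of the penalty moves. Expanding the squared error of an update couples the global error with the personalized error and with the gradient noise, and the existing analyses spend most of their effort on these couplings. In this work, we regroup the update before squaring it, so that they never appear. Our contributions are as follows:

- We give a self-contained proof of the convergence theorem, consisting of one application of convexity and a short induction.
- The same argument handles any number $s\ge1$ of local steps per round, as in the Ditto algorithm, whereas the original proof analyzes one. With a small change, it also replaces bounded gradients by smoothness and bounded variance.
- For completeness, we briefly rederive the other theoretical result of Li et al., the optimal regularization strength for linear problems.

## 2 Background & Related Work

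**Convergence of Ditto.** Li et al. (2021, Lemma 13) first bound the distance from the iterate to the local minimizer, then its distance to the global optimum, and then the regularized gradient. They arrive at a five-term recursion in which two terms contain square roots. Their induction closes by taking $C$ large enough to dominate an expression in $\sqrt C$. The analysis of a private variant by Zhao et al. (2025) retains these a priori bounds. Zhang et al. (2025) study gradient descent on tilted losses, under smoothness and boundedness assumptions.

**Optimization with a Learned Parameter.** The closest work outside federated learning is that of Jiang and Shanbhag (2016), who run SGD while a parameter of the objective is being estimated. They expand the square, control the cross term with Lipschitz continuity and the Cauchy–Schwarz and Young inequalities, and apply a lemma on sequences. This route can also shorten the proof of Li et al. It still requires a cross-term estimate and a second-moment bound for the regularized gradient, which involves the iterate itself.

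**Ideas We Reuse.** Our tools are standard. Viewing a regularized step as a shrinkage plus a gradient step is familiar from Pegasos (Shalev-Shwartz et al., 2007). Convexity of the squared norm, itself a form of Young's inequality, is the usual tool for averaged iterations (Bauschke and Combettes, 2011). Proving an SGD rate by induction is classical (Nemirovski et al., 2009; Rakhlin et al., 2012), and the step size and the last inequality of our induction are those of Li et al. What we add is the grouping in (3) below, together with an induction that passes through the local steps unchanged.

## 3 Ditto: Convergence Without Cross Terms

We recall the method in Section 3.1, explain the convergence argument in Section 3.2, and turn to linear problems in Section 3.3.

### 3.1 Objective and Solver

Device $k\in[K]$ has a differentiable loss $F_k:\mathbb R^d\to\mathbb R$. Given an optimal global model $w^*$, its target is

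$$v_k^*:=\arg\min_v\; F_k(v)+\frac\lambda2\|v-w^*\|^2 .$$

An arbitrary federated solver produces global iterates $w^t$. If device $k$ is selected in round $t$, it starts from $v_k^t$ and obtains $v_k^{t+1}$ by taking $s\ge1$ steps

$$v^+=v-\eta\big(\widehat\nabla+\lambda(v-w^t)\big),\tag{1}$$

where $\widehat\nabla$ is a stochastic gradient of $F_k$ at $v$. Otherwise, $v_k^{t+1}=v_k^t$.

### 3.2 Convergence of the Solver

**Theorem 1** (Informal; see Theorem 2 in Appendix A). *Under the assumptions and step size of Li et al. (2021), if $\mathbb E\|w^t-w^*\|^2\le g(t)$, then there is $C<\infty$ such that $\mathbb E\|v_k^t-v_k^*\|^2\le Cg(t)$ for all $k$ and $t$.*

**Intuition.** Suppose $F_k$ is $\mu$-strongly convex. We collect all the guaranteed curvature, $\mu$ from the loss and $\lambda$ from the penalty, into one weight $\rho=\eta(\mu+\lambda)$. The new error is then an average of two vectors:

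- With weight $1-\rho$, the old error after a step along the remaining part of the gradient. This part is monotone, so it can increase the mean squared error only at second order in $\eta$.
- With weight $\rho$, a fixed multiple of the global error.

Convexity lets us bound the two separately. Consequently, each local step takes an error of at most $Cg(t)$ to at most $(1-\rho/2)\,Cg(t)$. Averaged over device selection, this gain pays for the decrease from $g(t)$ to $g(t+1)$.

### 3.3 Fairness and Robustness on Linear Problems

Li et al. also find a value $\lambda^*$ that is best for accuracy, fairness and robustness in a Gaussian linear model; Liu et al. (2022) extend this analysis to private mean estimation. Appendix B obtains $\lambda^*$ from the classical orthogonality principle and makes precise which variance it minimizes. The convergence proof does not use this material.

## 4 Conclusion and Future Work

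The convergence of Ditto follows from one convex combination and the monotonicity of the gradient. The argument uses the quadratic form of the penalty, and it would be interesting to find an analogue for Bregman regularizers.

## Appendix

**Contents.** Section A: Convergence Analysis. Section B: Federated Linear Regression.

## A Convergence Analysis

We work under the following assumptions, which are those used in the proof of Li et al.

- The global iterates satisfy $\mathbb E\|w^t-w^*\|^2\le g(t)$, where $g(t)>0$ and $g(t)\to0$.
- Each $F_k$ is $\mu$-strongly convex, and $m:=\mu+\lambda>0$. This includes every $\lambda\ge0$.
- In each round, device $k$ is selected with probability $p_k>0$, independently of the past.
- At each local step, $\widehat\nabla$ is unbiased given the past, and $\mathbb E\|\widehat\nabla\|^2\le G_1^2$.

Expectations concerning a local step are conditional on the device being selected. By independence, this conditioning does not change the law of $(v_k^t,w^t)$. The initial models are fixed, so by (1) every iterate has a finite second moment.

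Fix a device, drop the index $k$, and put $H:=G_1+\|\nabla F(v^*)\|$. The triangle inequality in $L^2$ gives $\mathbb E\|\widehat\nabla-\nabla F(v^*)\|^2\le H^2$.

**Lemma 1** (One local step). *If $\rho:=\eta m\in(0,\tfrac12]$, then a step (1) in round $t$ satisfies*

$$\mathbb E\|v^+-v^*\|^2\le(1-\rho)\,\mathbb E\|v-v^*\|^2+\rho\,\frac{\lambda^2g(t)+2\rho H^2}{m^2}.$$

*Proof.* Let $e=v-v^*$ and $z=\widehat\nabla-\nabla F(v^*)-\mu e$. Unbiasedness and strong convexity give the first inequality below, and the first implies the second:

$$\mathbb E\langle z,e\rangle\ge0,\qquad \mathbb E\|z\|^2\le\mathbb E\|z+\mu e\|^2\le H^2.\tag{2}$$

Since $\nabla F(v^*)+\lambda(v^*-w^*)=0$, the direction in (1) equals $z+me-\lambda(w^t-w^*)$. Therefore

$$v^+-v^*=(1-\rho)\Big(e-\frac{\eta}{1-\rho}\,z\Big)+\rho\cdot\frac\lambda m\,(w^t-w^*).\tag{3}$$

By convexity of $\|\cdot\|^2$ and then (2),

$$
\begin{aligned}
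\mathbb E\|v^+-v^*\|^2&\le(1-\rho)\,\mathbb E\Big\|e-\frac{\eta}{1-\rho}z\Big\|^2+\rho\,\frac{\lambda^2}{m^2}\,g(t)\\
&\le(1-\rho)\,\mathbb E\|e\|^2+\frac{\eta^2H^2}{1-\rho}+\rho\,\frac{\lambda^2}{m^2}\,g(t).
\end{aligned}
$$

Finally, $\eta^2/(1-\rho)\le2\rho^2/m^2$. ∎

**Theorem 2** (Personalized models inherit the global rate). *Suppose that $g(t+1)/g(t)\ge1-g(t)/A$ for some $A>0$ and all $t$. Let device $k$ use the step size $\eta=\frac{2g(t)}{A(\mu+\lambda)p_k}$ in round $t$. Then there is $C<\infty$ such that*

$$\mathbb E\|v_k^t-v_k^*\|^2\le Cg(t)\qquad\text{for all }k\in[K]\text{ and }t\ge0.$$

*Proof.* As $K$ is finite, it suffices to treat one device. In round $t$ we have $\rho=2g(t)/(Ap)$, which is at most $\frac12$ from some round $t_0$ on. The last term in Lemma 1 equals $\rho Bg(t)$, where

$$B:=\frac1{m^2}\Big(\lambda^2+\frac{4H^2}{Ap}\Big).$$

Choose $C\ge2B$ so that the claim holds for the finitely many $t\le t_0$. For a local step in any round $t\ge t_0$, Lemma 1 gives

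$$\mathbb E\|v-v^*\|^2\le Cg(t)\quad\Longrightarrow\quad\mathbb E\|v^+-v^*\|^2\le\Big(1-\frac\rho2\Big)Cg(t).\tag{4}$$

Suppose the claim holds at such a $t$. The conclusion of (4) implies its hypothesis for the next local step, so the conclusion holds after all $s$ steps. Averaging over whether the device is selected,

$$\mathbb E\|v^{t+1}-v^*\|^2\le\Big[(1-p)+p\Big(1-\frac\rho2\Big)\Big]Cg(t)=\Big(1-\frac{g(t)}A\Big)Cg(t)\le Cg(t+1).\qquad∎$$

**Discussion.** The constant $B$ does not depend on $s$. Starting the induction at $t_0$ deals with the early rounds, in which the prescribed step can be too large to contract. Li et al. also assume that the minimizers of the $F_k$ lie within distance $M$ of $w^*$; our proof does not use $M$.

Their informal statement allows any real $\lambda$ and omits the condition on $g$, but some restriction on each is necessary. If $F=\frac\mu2\|\cdot\|^2$ and $\lambda<-\mu$, then $v^*$ does not exist. Also, a device is never selected in $t$ rounds with probability $(1-p)^t$. Its error is therefore at least $(1-p)^t\|v^0-v^*\|^2$, however fast $w^t$ converges.

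**Corollary 1** (FedAvg rate). *If $\mathbb E\|w^t-w^*\|^2\le D/(t+1)$, then the step size $\eta=\frac{2}{(t+1)(\mu+\lambda)p_k}$ gives $\mathbb E\|v_k^t-v_k^*\|^2=O(1/t)$.*

*Proof.* Take $g(t)=D/(t+1)$ and $A=D$, and note that $\frac{t+1}{t+2}\ge1-\frac1{t+1}$. ∎

FedAvg satisfies this hypothesis under the conditions of X. Li et al. (2020, Theorem 2).

**Corollary 2** (Unbounded gradients). *Theorem 2 remains true if, in place of the bound $G_1$, each $\nabla F_k$ is $L$-Lipschitz and $\mathbb E\|\widehat\nabla-\nabla F_k(v)\|^2\le H^2$ for some constant $H$.*

*Proof.* The iterates still have finite second moments, and the last bound in (2) becomes $H^2+L^2\,\mathbb E\|e\|^2$. Enlarge $t_0$ so that also $\rho\le m^2/(8L^2)$ for $t\ge t_0$. Lemma 1 then holds with the factor $1-\rho$ replaced by $1-3\rho/4$, so (4) holds for $C\ge4B$. The induction is unchanged. ∎

## B Federated Linear Regression

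We use the model of Li et al. (2021, Appendix A), with $K\ge2$ and $\lambda\ge0$.

- Device $k$ observes $y_k=X_kw_k+\mathcal N(0,\sigma^2I_n)$, where $X_k^\top X_k=\beta I_d$. Its loss is $F_k(w)=\frac1{2n}\|X_kw-y_k\|^2$.
- The vector $\theta$ has a flat prior. Given $\theta$, the $w_k$ are independent, with law $\mathcal N(\theta,\tau^2I)$ on benign devices and $\mathcal N(\theta,\tau_a^2I)$ on the $K_a$ malicious ones, where $\tau_a\ge\tau>0$.

Point estimation is the case $d=1$, $X_k=\mathbf 1$.

The least-squares estimate is $\widehat w_k=w_k+\varepsilon_k$, where $\varepsilon_k\sim\mathcal N(0,\nu I)$ and $\nu=\sigma^2/\beta$. The global model $w^*$ is the average of the $\widehat w_k$, and

$$v_k^*=\widehat w_k-\alpha D_k,\qquad D_k:=\widehat w_k-w^*,\qquad\alpha:=\frac{n\lambda}{\beta+n\lambda}.$$

The test loss is an increasing affine function of $\|v_k^*-w_k\|^2$. Let $P_k$ be the law of this squared error given $(\widehat w_k,w^*)$.

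**Theorem 3** (Li et al., 2021). *Let*

$$\lambda^*=\frac{\sigma^2}{n\bar\tau^2},\qquad\bar\tau^2=\tau^2+\frac{K_a(\tau_a^2-\tau^2)}{K(K-1)}.$$

*Then $\lambda^*$ minimizes the mean of $P_k$ for every benign $k$, and it minimizes the variance of the uniform mixture of these $P_k$. At $\lambda^*$, the model $v_k^*$ is the posterior mean of $w_k$ given $(\widehat w_k,w^*)$. If $K_a=0$, it is the posterior mean given all the data.*

*Proof.* For fixed values of the centered Gaussian variables in the model, $\theta\mapsto\widehat w_k$ is a translation. Under the flat prior, $\widehat w_k$ thus carries no information about them. Conditioning on $(\widehat w_k,w^*)$ therefore amounts to conditioning on $D_k$, which does not involve $\theta$.

For benign $k$, in each coordinate,

$$\operatorname{Cov}(\varepsilon_k,D_k)=(1-\tfrac1K)\,\nu,\qquad\operatorname{Var}(D_k)=(1-\tfrac1K)(\nu+\bar\tau^2).$$

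Their ratio $\alpha^*=\nu/(\nu+\bar\tau^2)$ is the value of $\alpha$ at $\lambda^*$. Hence $R_k:=\varepsilon_k-\alpha^*D_k$ is uncorrelated with $D_k$, and so independent of it. Its law is $\mathcal N(0,VI)$, with the same $V$ for all benign devices.

Now $v_k^*-w_k=R_k+a_k$, where $a_k=(\alpha^*-\alpha)D_k$. Thus $P_k$ has mean $dV+\|a_k\|^2$, and the mixture has variance

$$2dV^2+4V\operatorname{avg}_k\|a_k\|^2+\operatorname{var}_k\|a_k\|^2.\tag{5}$$

Both are smallest at $\lambda^*$, where every $a_k$ vanishes and the error has conditional mean zero.

If $K_a=0$, then $\operatorname{Cov}(R_k,\widehat w_k-\widehat w_i)=\nu-\alpha^*(\nu+\tau^2)=0$ for every $i\ne k$. The same argument then applies given all the $\widehat w_i$, which are sufficient for the data. ∎

**Remark.** Expression (5) is the one minimized in the fairness proofs of Li et al. With adversaries, it cannot be replaced by the expected sample variance of the benign losses. Take $d=1$, $K=3$, $K_a=1$, $\nu=\tau^2=1$ and $\tau_a^2=7$, so that $\alpha^*=\frac13$. The difference and the sum of the two benign errors are independent centered Gaussians, with variances $2-4\alpha+4\alpha^2$ and $2-\frac43\alpha+4\alpha^2$. The expected sample variance is one quarter of the product of these, and its derivative at $\alpha^*$ is negative.
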